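\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{step}{Step}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathcal H}
\newcommand{\id}{\mathbf 1}
\newcommand{\ent}[2]{D(#1\|#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[A short proof of quasi-factorization]{A short proof of the quasi-factorization of the quantum relative entropy over two overlapping regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quasi-factorization of the relative entropy is a standard route to log-Sobolev inequalities for spin systems. For a finite dimensional tripartite system $ABC$ with a full-rank reference state $\sigma$, Capel, Lucia and P\'erez-Garc\'ia showed that the conditional relative entropies in $AB$ and $BC$ add up to at least $1-2h$ times the relative entropy, where $h$ is the relative error, in the operator order, between $\sigma_{AC}$ and $\sigma_A\otimes\sigma_C$.

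We give a one-page proof of this theorem from data processing, Pinsker's inequality and the operator monotonicity of the logarithm. It uses no multivariate trace inequality, no derivative or integral representation of a matrix function, and no weighted $\mathbb L_p$ space. The terms that were previously cancelled by a computation are replaced by terms whose sign is evident.
\end{abstract}

\maketitle

\section{Introduction}

A quantum spin system in contact with a memoryless environment relaxes towards a stationary state, and a positive log-Sobolev constant guarantees that it does so exponentially fast in relative entropy. One way to estimate this constant for a large system is to split the relative entropy into contributions from smaller regions, paying a factor close to one when the stationary state is weakly correlated. For classical spins, such \emph{quasi-factorization} inequalities are due to Cesi \cite{cesi} and to Dai Pra, Paganoni and Posta \cite{dpp}.

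In \cite{clp}, Capel, Lucia and P\'erez-Garc\'ia introduced a quantum conditional relative entropy and obtained the quantum counterpart of these inequalities. Their central result \cite[Section 4.2]{clp} says that, for states on a finite dimensional system $ABC$ with $\sigma_{ABC}$ of full rank,
\begin{equation}\label{eq:QF}\tag{QF}
(1-2h)\,\ent{\rho_{ABC}}{\sigma_{ABC}}\le D_{AB}(\rho_{ABC}\|\sigma_{ABC})+D_{BC}(\rho_{ABC}\|\sigma_{ABC}),
\end{equation}
where $h$ is the least number with $(1-h)\,\sigma_A\otimes\sigma_C\le\sigma_{AC}\le(1+h)\,\sigma_A\otimes\sigma_C$. They deduce \eqref{eq:QF} from an equivalent superadditivity inequality, to which the separate article \cite{super} is devoted. The proof there combines Lieb's triple matrix inequality \cite{lieb}, an integral formula of Sutter, Berta and Tomamichel \cite{sbt}, and a duality argument in weighted $\mathbb L_p$ spaces with data processing and Pinsker's inequality.

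The same trace inequality and integral formula underlie the extension to conditional expectations in \cite{bcr}. A different method, which compares relative entropies with weighted quadratic norms, gives quasi-factorization for conditional expectations with other constants \cite{gr,laracuente}. The subject is surveyed in \cite{survey}, and recent applications of entropy factorization to spin chains can be found in \cite{cps,ggw}.

Our aim is to prove \eqref{eq:QF}, with the same hypotheses and constant, using only the basic properties of the relative entropy. We start from the products of the marginals of $\rho_{AC}$ and of $\sigma_{AC}$ and move a small distance towards these two states. No marginal changes along the way. The change in the logarithm of the reference state is a small operator $L$, and every expectation value of $L$ is a difference of two relative entropies. Reading off the evident bound for four such expectation values, and adding the four bounds, gives the main estimate.

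Section \ref{sec:prelim} lists the facts that we use. Section \ref{sec:qf} contains the proof of \eqref{eq:QF} and a comparison with the earlier one. Section \ref{sec:ls} recalls, for completeness, how the log-Sobolev bound of \cite{clp} for a product fixed point follows from the same list. We close in Section \ref{sec:concl} with a question about the constant.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite dimensional and all logarithms are natural. A \emph{state} is a positive semidefinite operator of trace one. Subsystems appear as subscripts: $\HH_{AC}=\HH_A\otimes\HH_C$, $\rho_A=\tr_C[\rho_{AC}]$, and so on.

\subsection{Norms and the logarithm}

We write $\norm{\cdot}_1$ for the trace norm and $\norm{\cdot}_\infty$ for the operator norm. They satisfy
\begin{equation}\label{eq:holder}
|\tr[XY]|\le\norm{X}_1\norm{Y}_\infty,\qquad \norm{X\otimes Y}_1=\norm{X}_1\norm{Y}_1 .
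\end{equation}
The logarithm is \emph{operator monotone}: $0<X\le Y$ implies $\log X\le\log Y$ \cite[Chapter V]{bhatia}.

\subsection{Relative entropy}

The relative entropy of a state $\rho$ with respect to a full-rank state $\sigma$ is $\ent\rho\sigma=\tr[\rho(\log\rho-\log\sigma)]$.

\begin{prop}[Standard properties]\label{prop:RE}
The following hold for all states, the second arguments being of full rank.
\begin{enumerate}
\item \textbf{Pinsker's inequality} \cite{hot}. $\ent\rho\sigma\ge\frac12\norm{\rho-\sigma}_1^2\ge0$.
\item \textbf{Data processing} \cite{lindblad}. $\ent{\rho_{AC}}{\sigma_{AC}}\ge\ent{\rho_A}{\sigma_A}$.
\item \textbf{Joint convexity.} For $0<s<1$,
\[
D\big((1-s)\omega+s\rho\,\big\|\,(1-s)\pi+s\sigma\big)\le(1-s)\ent\omega\pi+s\ent\rho\sigma .
\]
\item \textbf{Superadditivity for a product reference.}
\[
\ent{\rho_{AC}}{\sigma_A\otimes\sigma_C}\ge\ent{\rho_A}{\sigma_A}+\ent{\rho_C}{\sigma_C},
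\]
with equality if $\rho_{AC}=\rho_A\otimes\rho_C$.
\end{enumerate}
\end{prop}

Only the first two items need to be imported. Item (3) is item (2) for the block diagonal states $(1-s)\omega\oplus s\rho$ and $(1-s)\pi\oplus s\sigma$, with the block index traced out. In item (4), the two sides differ by $\ent{\rho_{AC}}{\rho_A\otimes\rho_C}\ge0$, computed on the support of $\rho_A\otimes\rho_C$.

\subsection{Conditional relative entropy}

For a region $X$ of a system $\Lambda$, the \emph{conditional relative entropy} in $X$ is \cite[Section 3.1]{clp}
\begin{equation}\label{eq:CRE}
D_X(\rho_\Lambda\|\sigma_\Lambda)=\ent{\rho_\Lambda}{\sigma_\Lambda}-\ent{\rho_{X^c}}{\sigma_{X^c}},\qquad X^c=\Lambda\setminus X.
\end{equation}
We take this formula as the definition.

\section{Quasi-factorization of the relative entropy}\label{sec:qf}

\subsection{Quasi-factorization for two overlapping regions}

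\begin{theorem}[Quasi-factorization]\label{thm:main}
Let $\rho_{ABC}$ and $\sigma_{ABC}$ be states on a finite dimensional space $\HH_A\otimes\HH_B\otimes\HH_C$, with $\sigma_{ABC}$ of full rank. Put $h=\norm{H(\sigma_{AC})}_\infty$, where
\[
H(\sigma_{AC})=(\sigma_A\otimes\sigma_C)^{-1/2}\,\sigma_{AC}\,(\sigma_A\otimes\sigma_C)^{-1/2}-\id_{AC}.
\]
Then
\[
(1-2h)\,\ent{\rho_{ABC}}{\sigma_{ABC}}\le D_{AB}(\rho_{ABC}\|\sigma_{ABC})+D_{BC}(\rho_{ABC}\|\sigma_{ABC}).
\]
If $h\le1/2$, the coefficient $1-2h$ can be replaced by $(1-2h)/(1-h)$.
\end{theorem}

The proof has three steps. Abbreviate $\rho=\rho_{AC}$, $\sigma=\sigma_{AC}$, and
\[
\omega=\rho_A\otimes\rho_C,\qquad \pi=\sigma_A\otimes\sigma_C,\qquad m=\ent{\rho_A}{\sigma_A}+\ent{\rho_C}{\sigma_C}=\ent\omega\pi .
\]
For $0<s<1$ with $sh<1$, set
\[
\rho_s=(1-s)\omega+s\rho,\qquad \sigma_s=(1-s)\pi+s\sigma,\qquad L=\log\sigma_s-\log\pi .
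\]
Then $\rho_s$ has marginals $\rho_A,\rho_C$, the state $\sigma_s$ has marginals $\sigma_A,\sigma_C$, and
\begin{equation}\label{eq:L}
\tr[\tau L]=\ent\tau\pi-\ent\tau{\sigma_s}\qquad\text{for every state $\tau$ on $\HH_{AC}$}.
\end{equation}

\begin{step}\label{step:1}
The operator $L$ satisfies
\begin{align*}
\tr[\rho_sL]&\ge s\big(m-\ent\rho\sigma\big), & \tr[(\rho_A\otimes\sigma_C)L]&\le0,\\
\tr[\sigma_sL]&\ge0, & \tr[(\sigma_A\otimes\rho_C)L]&\le0 .
\end{align*}
\end{step}

\begin{proof}
We use \eqref{eq:L} four times. For $\tau=\rho_s$, superadditivity gives $\ent{\rho_s}\pi\ge m$, and joint convexity gives $\ent{\rho_s}{\sigma_s}\le(1-s)m+s\ent\rho\sigma$. For $\tau=\sigma_s$, the right-hand side of \eqref{eq:L} is $\ent{\sigma_s}\pi\ge0$. For $\tau=\rho_A\otimes\sigma_C$, it is
\[
\ent{\rho_A}{\sigma_A}-\ent{\rho_A\otimes\sigma_C}{\sigma_s},
\]
which is at most $0$ by data processing, because $\tr_C[\sigma_s]=\sigma_A$. The case $\tau=\sigma_A\otimes\rho_C$ is symmetric.
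\end{proof}

\begin{step}\label{step:2}
We have $m-\ent\rho\sigma\le h\,\norm{\rho_A-\sigma_A}_1\norm{\rho_C-\sigma_C}_1$.
\end{step}

\begin{proof}
The definition of $h$ gives $-h\pi\le\sigma-\pi\le h\pi$, so $(1-sh)\pi\le\sigma_s\le(1+sh)\pi$. By operator monotonicity, $\log(1-sh)\id\le L\le\log(1+sh)\id$, and hence $\norm L_\infty\le-\log(1-sh)$.

The four states of Step \ref{step:1} obey the identity
\[
\rho_s+\sigma_s-(1-s)\big(\rho_A\otimes\sigma_C+\sigma_A\otimes\rho_C\big)
=(1-s)\,(\rho_A-\sigma_A)\otimes(\rho_C-\sigma_C)+s(\rho+\sigma).
\]
Multiply it by $L$ and take the trace. Step \ref{step:1} bounds the left-hand side from below and \eqref{eq:holder} bounds the right-hand side from above, so that
\[
s\big(m-\ent\rho\sigma\big)\le-\log(1-sh)\,\big(\norm{\rho_A-\sigma_A}_1\norm{\rho_C-\sigma_C}_1+2s\big).
\]
Divide by $s$ and let $s\to0$.
\end{proof}

\begin{step}\label{step:3}
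With $d=\ent{\rho_{ABC}}{\sigma_{ABC}}$, we have $m\le d+hm$, and Theorem \ref{thm:main} follows.
\end{step}

\begin{proof}
By Pinsker's inequality,
\[
\norm{\rho_A-\sigma_A}_1\norm{\rho_C-\sigma_C}_1\le\tfrac12\norm{\rho_A-\sigma_A}_1^2+\tfrac12\norm{\rho_C-\sigma_C}_1^2\le m .
\]
Data processing gives $\ent\rho\sigma\le d$ and $m\le2d$. Step \ref{step:2} therefore yields $m\le d+hm\le(1+2h)d$. By \eqref{eq:CRE},
\[
D_{AB}(\rho_{ABC}\|\sigma_{ABC})+D_{BC}(\rho_{ABC}\|\sigma_{ABC})=2d-m\ge(1-2h)\,d .
\]
If $h\le1/2$, then $m\le d+hm$ also gives $m\le d/(1-h)$, that is, $2d-m\ge\frac{1-2h}{1-h}\,d$.
\end{proof}

\begin{remark}\label{rem:dpi}
The only deep input is data processing, and every proof of the theorem must use or reprove it. Indeed, if $\dim\HH_C=1$, then $h=0$ and the theorem is exactly the inequality $\ent{\rho_A}{\sigma_A}\le\ent{\rho_{AB}}{\sigma_{AB}}$.
\end{remark}

\begin{remark}\label{rem:sharp}
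The coefficient $\frac{1-2h}{1-h}=1-h-\frac{h^2}{1-h}$ is optimal to first order as $h\to0$. Let $B$ be trivial, let $A$ and $C$ be qubits, and let $Z=\operatorname{diag}(1,-1)$. For $0\le h<1$ and small $\varepsilon$, take the diagonal states
\[
\sigma=\tfrac14(\id+h\,Z\otimes Z),\qquad \rho=\sigma\,\big(\id+\varepsilon(Z\otimes\id+\id\otimes Z)\big).
\]
Then $\norm{H(\sigma)}_\infty=h$ and $\rho_A=\rho_C=\frac12(\id+\varepsilon(1+h)Z)$. Taylor expansion gives $d=(1+h)\varepsilon^2+O(\varepsilon^3)$ and $m=(1+h)^2\varepsilon^2+O(\varepsilon^3)$. Thus $(2d-m)/d\to1-h$ as $\varepsilon\to0$, and no coefficient depending only on $h$ can exceed $1-h$.
\end{remark}

\subsection{Comparison of proofs}\label{subsec:comparison}

The only earlier proof of \eqref{eq:QF} that we have seen is that of \cite{super}. (Of the survey \cite{survey} we could consult only a part, which did not include its Section 4 on strong quasi-factorization.) In our notation, that proof runs as follows.
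\begin{enumerate}
\item[(a)] The difference $m-\ent\rho\sigma$ is bounded by $\log\tr\exp(\log\sigma-\log\pi+\log\omega)$.
\item[(b)] Lieb's triple matrix inequality bounds this by $\tr[\omega G]$, where
\[
G=\int_0^\infty(\pi+t)^{-1}\sigma(\pi+t)^{-1}\,dt-\id .
\]
\item[(c)] The formula of \cite{sbt} rewrites $G$ as an integral involving complex powers of $\pi$. From it one computes $\tr[(\rho_A\otimes\sigma_C)G]=\tr[(\sigma_A\otimes\rho_C)G]=\tr[\pi G]=0$.
\item[(d)] H\"older's inequality, Pinsker's inequality and data processing bound what is left in terms of $\norm G_\infty$.
\item[(e)] A contraction lemma and duality in weighted $\mathbb L_p$ spaces give $\norm G_\infty\le h$.
\end{enumerate}

We keep (d). The product of two trace distances as an error term, and the use of Pinsker's inequality to absorb it, are taken from \cite{super}, which follows the classical argument of \cite{dpp}. The sharper coefficient in Theorem \ref{thm:main} comes only from rearranging this last estimate, and could be extracted from \cite{super} as well.

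Parts (a), (b), (c) and (e) disappear. One could shorten (c) and (e) by regarding $G$ as a derivative of the matrix logarithm, but the resulting proof would still need that derivative and Lieb's inequality. What we believe to be new is to keep $s$ finite. The expectation values of $L$ are then differences of relative entropies, and the three exact cancellations in (c) become three signs, supplied by non-negativity and data processing. The only limit taken is the scalar limit $-s^{-1}\log(1-sh)\to h$.

Several of the ingredients have precedents. Joint convexity is known to imply Lieb's concavity theorem, see Tropp \cite{tropp}, and Lieb \cite{lieb} obtained the triple matrix inequality from concavity by a tangent line argument. Our first bound in Step \ref{step:1} is a finite-difference form of that idea. Operator monotonicity of the logarithm, applied directly to $\sigma$ and $\pi$, is known to give a quasi-factorization with an \emph{additive} error \cite[Section 5.2]{survey}. Data processing against an auxiliary state with a prescribed marginal is used, for a different problem, in \cite{continuity}.

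\section{Quantum spin lattices: product fixed point}\label{sec:ls}

The application in \cite{clp} concerns a product reference state on many sites. It is independent of Theorem \ref{thm:main} and also needs nothing beyond Proposition \ref{prop:RE}. The argument below is the usual chain rule proof of tensorization, followed by the single-site computation of \cite{clp}, and we claim no novelty for it. The log-Sobolev bound was obtained independently in \cite{bdr}.

\begin{prop}
Let $\Lambda$ be a finite set of sites, and let $\rho$ and $\sigma=\bigotimes_{x\in\Lambda}\sigma_x$ be full-rank states on $\HH_\Lambda$. Put $\mathbb E_x^*(\rho)=\sigma_x\otimes\rho_{x^c}$ and $\mathcal L^*(\rho)=\sum_x(\mathbb E_x^*(\rho)-\rho)$. Then
\[
\ent\rho\sigma\le\sum_{x\in\Lambda}D_x(\rho\|\sigma)\le-\tr[\mathcal L^*(\rho)(\log\rho-\log\sigma)].
\]
In the normalization of \cite{clp}, the heat-bath generator $\mathcal L^*$ therefore has log-Sobolev constant at least $1/2$.
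\end{prop}

\begin{proof}
For $x\in V\subseteq\Lambda$, expanding the logarithms of the tensor products gives
\[
\ent{\rho_V}{\sigma_V}-\ent{\rho_{V\setminus x}}{\sigma_{V\setminus x}}=\ent{\rho_V}{\sigma_x\otimes\rho_{V\setminus x}} .
\]
Order the sites, sum this identity over $x$ with $V=\{y:y\le x\}$, and apply data processing:
\[
\ent\rho\sigma=\sum_x\ent{\rho_{\le x}}{\sigma_x\otimes\rho_{<x}}\le\sum_x\ent\rho{\mathbb E_x^*(\rho)}=\sum_xD_x(\rho\|\sigma).
\]
Next, $\log\mathbb E_x^*(\rho)-\log\sigma$ acts trivially on the site $x$, while $\tr_x[\rho-\mathbb E_x^*(\rho)]=0$. Hence
\[
\tr[(\rho-\mathbb E_x^*(\rho))(\log\rho-\log\sigma)]=\ent\rho{\mathbb E_x^*(\rho)}+\ent{\mathbb E_x^*(\rho)}\rho\ge D_x(\rho\|\sigma),
\]
and it remains to sum over $x$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In finite dimensions and for a full-rank reference state, the quasi-factorization \eqref{eq:QF} follows from four standard entropy bounds, one linear identity, one norm estimate and Pinsker's inequality. Two other results of \cite{clp} are separate statements which we have neither used nor reproved: the axiomatic characterization of \eqref{eq:CRE}, and the inequality of \cite[Section 4.3]{clp}, described there as weaker, for a different conditional entropy defined through the Petz map.

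Theorem \ref{thm:main} and Remark \ref{rem:sharp} leave a gap of order $h^2$ in the best coefficient for small $h$.

\begin{problem}
Under the hypotheses of Theorem \ref{thm:main}, does \eqref{eq:QF} hold with $1-h$ in place of $1-2h$?
\end{problem}

\end{document}
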